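\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Faster Truthful Distributed Stable Matching for Common Preferences by Randomised Postponement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stable matching between clients and providers on a public matching graph, where all providers rank the clients by the same $S$ preference classes. Hirvonen and Ranjbaran gave a deterministic CONGEST mechanism for this problem that is truthful for the clients and takes $O(S\Delta_C\Delta_P+\log^* n)$ rounds. Here $\Delta_C$ and $\Delta_P$ are the maximum degrees of the two sides.

We show that randomisation replaces the product of the degrees by their minimum, and even by the arboricity $\alpha$, at the cost of logarithmic factors. Our mechanism is stable and truthful for the clients for every choice of the random bits, and with high probability it takes $O(S\min\{\Delta_C,\alpha\log n\}\log^2 n)$ rounds. It builds the tie-breaking order while it computes the matching. We extend it to providers with integer capacities, give a faster mechanism for fair tie-breaking, and show that algorithms with a precomputed tie-breaking order cannot combine such degree bounds with an additive $\log^* n$ term.
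\end{abstract}

\section{Introduction}

A mechanism is an algorithm whose input comes from agents that have a stake in the output. It is truthful if no agent can gain by misreporting. A central example is stable matching: clients and providers rank each other, and must be paired so that no client and provider would both rather be together. The deferred acceptance algorithm~\cite{GS62} finds such a matching and is truthful for the proposing side~\cite{DF81,Roth82}, which for us is the clients.

In a network, stable matching is a global problem that takes a linear number of rounds even on paths~\cite{FKPS10}. Hirvonen and Ranjbaran~\cite{HR24} showed that it becomes local when the providers have \emph{common preferences}, as when schools rank applicants by one grade with $S$ possible values. Their mechanism colors the clients so that two clients with the same grade and a shared provider get different colors. It then runs deferred acceptance with ties broken by color. This takes $O(S\Delta+\log^* n)$ rounds, where $\Delta=\Delta_C\Delta_P$ is the product of the maximum degrees of the clients and the providers.

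The product arises because the coloring has to prepare for every conflict that the reports could create. Each client takes only one provider, so few of these conflicts occur. To benefit from this, the mechanism has to react to the reports without giving anyone a reason to lie.

\subsection{Our contribution}

We let the clients choose in a random order, with one extra rule: a client is \emph{postponed} to the next phase as soon as any of its providers is taken, whether it wanted that provider or not. The rule ignores the client's own report, so it preserves truthfulness. It also ensures that nobody falls back to a second choice within a phase, which lets us compute a whole phase in parallel. Finally, every postponement costs the client an edge, which bounds the number of phases.

Let $\alpha\le\min\{\Delta_C,\Delta_P\}$ be the arboricity of the matching graph. All results concern common preferences and truthfulness for the clients.

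\begin{theorem}[Informal, Theorem~\ref{thm:main}]
There is a randomised CONGEST mechanism that is stable and incentive-compatible for every choice of randomness, and with high probability takes
\[
O\bigl(S\cdot\min\{\Delta_C,\ \alpha\log n\}\cdot\log\Delta\log n\bigr)\quad\text{rounds.}
\]
\end{theorem}

This is always $O(S\sqrt{\Delta}\log^3 n)$, compared with the earlier $O(S\Delta+\log^* n)$. The gain is largest in unbalanced markets. If the clients have lists of constant length, our bound is $O(S\log^2 n)$ however many applicants a provider has, while the earlier bound can be linear in $n$.

Providers with many applicants usually have many seats, and the mechanism extends to this case.

\begin{theorem}[Informal, Theorem~\ref{thm:cap}]
If providers have integer capacities of at most $B$ and each client needs one seat, the same guarantees hold with an extra factor $O(\log n\log B)$ in the running time.
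\end{theorem}

Hirvonen and Ranjbaran also break ties fairly, with an almost uniform coloring, in $O(S\Delta_P\Delta_C+\log(n/\delta))$ rounds, where $\delta$ is the sampling error. Using a uniform order instead, we reduce the factor $\Delta_C$ to $\log\Delta_C$.

\begin{theorem}[Informal, Theorem~\ref{thm:fair}]
For unit capacities, there is an incentive-compatible randomised CONGEST mechanism that takes $O(S\Delta_P\log\Delta_C+\log(n/\delta))$ rounds and, with probability at least $1-\delta$, outputs the stable matching given by a uniformly random tie-breaking order.
\end{theorem}

For mechanisms of the latter kind, a nearly logarithmic dependence on $n$ is unavoidable.

\begin{theorem}[Informal, Theorem~\ref{thm:lb}]
Computing the stable matching for a tie-breaking order that is independent of the reports, with failure probability below $1/n$, requires $\Omega(\min\{d^2,\log n\}/\log d)$ LOCAL rounds when $S=1$ and the degrees are at most $d$. This holds for large $d$ and $n\ge d^{24}$.
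\end{theorem}

The mechanism of~\cite{HR24} retains some advantages. It is deterministic, it covers fractional loads, and it is faster when $\Delta$ is very small. Its formal bound also uses the maximum degree $\Delta_H\le\Delta$ of the conflict graph in place of $\Delta$. For one class on a biregular graph without 4-cycles we have $\Delta_H=\Delta_C(\Delta_P-1)$. On a balanced complete bipartite graph, however, $\Delta_H$ is already $O(\alpha)$, and our bounds give no gain there.

\subsection{Related work}

Common preferences are also known as master lists~\cite{IMS08}. The closest work to ours is~\cite{HR24}, whose model we use, and we know of no later improvement of its CONGEST bound. The same authors use coloring to break ties in mechanisms for optimisation problems, and ask there whether the resulting linear dependence on the degree can be avoided~\cite{HR24b}. Khanchandani and Wattenhofer~\cite{KW16} study similar preference lists on complete graphs. Fast algorithms are known for almost stable matching~\cite{FKPS10,OR15,CC26}, but they do not give exact stability. Zheng and Garg~\cite{ZG19} study parallel and distributed house allocation.

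Small messages are what makes large degrees difficult. In the LOCAL model one can let the clients of each class choose cluster by cluster in a network decomposition~\cite{GKM17,RG20}. This takes $S\operatorname{poly}\log n$ rounds, but it collects whole clusters at single nodes.

Our main mechanism is a \emph{sequential dictatorship}: agents choose one at a time, and earlier choices determine who is next. Such rules are well known to be truthful, see e.g.~\cite{Papai01}. Our contribution is a rule of this kind with a fast distributed implementation. One phase reduces to the random greedy independent set process on a directed graph. Harris~\cite{Harris} proved that this process has depth $O(\log^2 n)$, extending the undirected analysis of Blelloch, Fineman and Shun~\cite{BFS12}. Lemma~\ref{lem:depth} is their argument, which we include for completeness.

Section~\ref{sec:fair} concerns random serial dictatorship~\cite{AS98}. Hassidim, Mansour and Vardi~\cite{HMV} implemented it as a local computation algorithm for random lists of constant length. Counting increasing paths in a random order is a standard tool~\cite{NO08}. Our lower bound combines the path instance of~\cite{FKPS10}, the Gallai--Roy longest path argument, and a random graph of high girth in the spirit of Alon and Mohar~\cite{AM02}.

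\section{Background and definitions}

\subsection{Distributed algorithms}

A network has $n$ nodes with distinct $O(\log n)$-bit identifiers. In each synchronous round a node may send one message to each neighbour. Messages have $O(\log n)$ bits in the CONGEST model and any size in the LOCAL model. Nodes know $n$ and have private random bits. \emph{With high probability} means with probability at least $1-n^{-c}$ on every input, where the constant $c$ can be chosen freely. Inside asymptotic notation, $\log x$ stands for $\max\{1,\log_2x\}$.

\subsection{Mechanism design}

As in~\cite{HR24}, the only strategic action of an agent is to report its preferences. The graph and the scores are not under its control, and the algorithm is executed faithfully. A randomised mechanism is \emph{incentive-compatible} if, for every choice of the random bits and of the other reports, no client gets a better outcome by lying.

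\subsection{Stable matching and deferred acceptance}

The matching graph $G=(C\cup P,E)$ is bipartite, with clients $C$ and providers $P$. We write $N(v)$ for the neighbours of $v$. Our algorithms communicate along $E$ only. The network in~\cite{HR24} also links clients that share a provider, and our lower bound allows these links.

The arboricity $\alpha$ is the least number of forests that cover $E$, so any $k$ nodes span at most $\alpha k$ edges. Putting the $i$th edge of every client in the $i$th forest shows that $\alpha\le\Delta_C$, and symmetrically $\alpha\le\Delta_P$.

Each client reports a strict order on its neighbours, and prefers any of them to being unmatched. A score function $s\colon C\to\{1,\dots,S\}$ with $S\le n$ gives the classes, and smaller scores are better. Except in Section~\ref{sec:cap}, each provider has one seat. An edge $\{v,p\}$ \emph{blocks} a matching if $v$ prefers $p$ to its outcome, and $p$ has a free seat or holds a client $u$ with $s(u)>s(v)$. A matching is \emph{stable} if no edge blocks it.

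A \emph{tie-breaking order} is a linear order $\prec$ on $C$ in which better classes come first. If the providers use $\prec$, deferred acceptance gives the same result as letting the clients take their favourite free provider in the order $\prec$~\cite{HR24}. We denote this stable matching by $M_\prec$.

\section{Fast and truthful matching by postponement}\label{sec:main}

\subsection{Our basic algorithm}\label{ssec:alg}

A provider is \emph{available} if it has a free seat. A client is \emph{waiting} if it is unmatched and has an available neighbour. While some client is waiting, the mechanism runs the following phase.

\begin{enumerate}[noitemsep,label=\arabic*)]
\item A waiting client $v$ is \emph{eligible} for the phase if no available neighbour of $v$ is adjacent to a waiting client of a better class.
\item The eligible clients draw fresh random priorities of $\Theta(\log n)$ bits. They are ordered by priority, and by identifier if the priorities are equal.
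\item The eligible clients are scanned in this order. If some neighbour of $v$ has \emph{closed} earlier in this phase, then $v$ is \emph{postponed}. Otherwise $v$ is \emph{served}: it is permanently matched to its favourite available provider, and that provider closes.
\end{enumerate}

The scan defines the outcome. Section~\ref{ssec:congest} shows how to compute the same outcome in parallel.

\begin{theorem}\label{thm:main}
Suppose that the providers have common preferences with $S$ classes and one seat each. For every choice of the random bits, the mechanism above outputs a stable matching and is incentive-compatible for the clients. It has a CONGEST implementation on $G$ that always terminates and, with high probability, takes
$O(S\min\{\Delta_C,\alpha\log n\}\log\Delta\log n)$ rounds. The nodes need not know $S$, $\alpha$ or the maximum degrees.
\end{theorem}

\subsection{Analysis of the mechanism}

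The waiting clients of the best remaining class are eligible, and the first eligible client is served. Hence there are at most $n$ phases.

\begin{lemma}\label{lem:correct}
For every choice of the random bits, the mechanism is stable and incentive-compatible. Moreover, if a coalition of clients changes the matching by lying, then one of its members is strictly worse off.
\end{lemma}

\begin{proof}
Suppose that $v$ prefers its neighbour $p$ to its outcome. Then $p$ had no free seat when $v$ stopped waiting. So any client $u$ matched to $p$ was served in a phase at whose start $p$ was available and $v$ was waiting. As $u$ was eligible, $s(u)\le s(v)$. Thus $\{v,p\}$ does not block.

Now fix the random bits, with a separate block for each client and phase, and fix the reports outside the coalition. Compare the run in which the coalition is truthful with a run in which it is not. Eligibility, the order, and the decision to serve or postpone depend only on the graph, the scores, the identifiers, the random bits and the matches made so far. Hence the runs agree until some served client makes two different choices from the same set of providers. If this never happens, the matchings are equal. If it does, that client belongs to the coalition. It gets its true favourite from the set in the first run, and a worse provider in the second.
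\end{proof}

\begin{lemma}\label{lem:phases}
There are at most $S\cdot\min\{\Delta_C,\ 4\alpha(\lfloor\log_2n\rfloor+1)\}$ phases.
\end{lemma}

\begin{proof}
We count the phases in which a given class $i$ is the best waiting class. In these phases all waiting clients of class $i$ are eligible. Such a client $v$ is either served or postponed. In the latter case a provider $p\in N(v)$ was taken in that phase, and we charge the postponement to the edge $\{v,p\}$. No edge is charged twice. After $\Delta_C$ postponements $v$ has no available neighbour, which gives the first bound.

For the second bound, let $W$ be the set of waiting clients of class $i$ at the start of one of these phases. Let $Q$ be the set of providers that are eventually matched to clients in $W$, so that $|Q|\le|W|$. Two eligible clients that share an available provider have the same class. Therefore every postponement of a client in $W$ from now on is charged to an edge between $W$ and $Q$. There are at most $\alpha(|W|+|Q|)\le2\alpha|W|$ such edges. A client that is still waiting after $4\alpha$ phases has been postponed $4\alpha$ times, so there are at most $|W|/2$ such clients. After $\lfloor\log_2n\rfloor+1$ such halvings none remain.
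\end{proof}

Next consider a single phase. The \emph{claim} $a(v)$ of an eligible client $v$ is its favourite available provider at the start of the phase. If $v$ is served, then none of its neighbours has closed, so it gets exactly $a(v)$. Define a directed graph $D$ on the eligible clients by
\[
u\to v\quad\Longleftrightarrow\quad u\ne v\ \text{ and }\ a(u)\in N(v).
\]
Its in-degrees are at most $\Delta$, and it does not depend on the order drawn in this phase. A client is served if and only if none of its earlier in-neighbours is served.

We evaluate this rule by the \emph{parallel greedy process}. Initially all vertices are undecided. In each iteration, an undecided vertex is declared postponed if some earlier in-neighbour has already been declared served. It is declared served if all its earlier in-neighbours have already been declared postponed. By induction, all declarations agree with the scan. A vertex is decided at most one iteration after all its earlier in-neighbours are.

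\begin{lemma}[following \cite{BFS12,Harris}]\label{lem:depth}
Let $D$ be a directed graph with $m$ vertices and in-degrees at most $\Delta$, and let $\lambda\ge1$ be an integer. For a uniformly random order, the parallel greedy process ends within $15\lambda(1+\lceil\log_2\Delta\rceil)$ iterations with probability at least $1-2m^2e^{-\lambda}$.
\end{lemma}

\begin{proof}
We may assume $1\le\Delta\le m$. Reveal the order one position at a time. A vertex is \emph{alive after step $i$} if it is not among the first $i$ vertices and has no served in-neighbour among them. The set of alive vertices only shrinks, and an alive vertex that is drawn next is served.

Suppose that after step $i\geq1$ a vertex $v$ is alive and has at least $\lambda m/i$ alive in-neighbours. Then the same was true before each of the first $i$ steps, and none of these steps drew an alive in-neighbour of $v$. Each step does so with conditional probability at least $\lambda/i$, so the event has probability at most $e^{-\lambda}$. Thus, except with probability $me^{-\lambda}$, the vertices alive after step $i$ induce in-degrees of at most $\lambda m/i$.

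Let $i_0=\lceil m/\Delta\rceil$. Split the positions into the windows $(0,i_0]$, $(i_0,2i_0]$, $(2i_0,4i_0],\dots$, cutting off the last one at $m$. There are at most $\min\{m,1+\lceil\log_2\Delta\rceil\}$ windows. Consider a window that starts after step $i$. Condition on the first $i$ positions, and assume that the in-degree bound holds. Let $d$ be this bound, and let $q$ be the fraction of the remaining positions that lie in the window. For $i=0$ we have $d=\Delta$ and $q\le2/\Delta$. For $i>0$ we have $d=\lambda m/i$ and $q=\min\{1,i/(m-i)\}\le2i/m$. In both cases $d\geq1$ and $dq\le2\lambda$.

Put $\ell=15\lambda$. There are at most $md^{\ell-1}$ directed paths on $\ell$ alive vertices. Each of them lands in the window in increasing order with probability at most $q^\ell/\ell!$. The probability that any does is therefore at most $m(2e\lambda/\ell)^\ell\le me^{-\lambda}$.

By a union bound, with probability at least $1-2m^2e^{-\lambda}$ no window contains such a path. Suppose then that all vertices before some window are decided. One iteration later, all vertices of the window that were not alive at its start are decided. For an alive vertex of the window, let $j<\ell$ be the largest number of vertices on an increasing directed path of alive window vertices that ends at it. By induction on $j$, it is decided within $j$ further iterations. So each window takes at most $\ell$ iterations.
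\end{proof}

\subsection{Implementation in the CONGEST model}\label{ssec:congest}

The graph $D$ need not be constructed, since the providers can summarise it. The clients first send their scores to their neighbours. Each phase then consists of \emph{exchanges}, in which providers send messages and clients reply.

In exchange $0$, each available provider tells its unmatched neighbours the best class among them. A provider that was filled in the previous phase announces this instead, and stops. Each client now knows whether it is waiting and whether it is eligible. A waiting client replies to each available neighbour. It either says that it is not eligible, or sends its priority, its identifier and one bit saying whether it claims this neighbour.

In exchange $k\ge1$, provider $p$ sends one of three messages to each undecided eligible neighbour $v$:
\begin{itemize}[noitemsep]
\item \emph{closed}, if some client before $v$ that claims $p$ has been declared served;
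\item \emph{open}, if all clients before $v$ that claim $p$ have been declared postponed;
\item \emph{wait}, otherwise.
\end{itemize}
The client declares itself postponed if some message is \emph{closed}, and served if all are \emph{open}. It replies with its status. This is exactly iteration $k$ of the parallel greedy process, and all messages have $O(\log n)$ bits.

The nodes do not know when a phase ends globally, so they synchronise locally in the standard way~\cite{Awerbuch85}. Each node takes its next step as soon as it has received the messages that the step needs. A provider starts the next phase when all its waiting neighbours have reported that they are decided or not eligible. Every node knows which messages to expect, and on each edge the messages alternate in direction, so no queues form. By induction, each message has the same content as in the execution where all nodes change phase together, and is sent no later.

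\begin{proof}[Proof of Theorem~\ref{thm:main}]
Stability and incentive compatibility are Lemma~\ref{lem:correct}. Each phase ends within $n$ iterations, so the implementation always terminates. Condition on the history before a phase, which fixes $D$. With high probability the priorities are distinct, and given this the order is uniform. Apply Lemma~\ref{lem:depth} with $\lambda=\Theta(\log n)$ and take a union bound over the at most $n$ phases. With high probability every phase takes $O(\log\Delta\log n)$ rounds. Lemma~\ref{lem:phases} bounds the number of phases.
\end{proof}

\section{Generalisation to capacities}\label{sec:cap}

Now let each provider have between $1$ and $B\le n$ seats. Replacing a provider by one copy per seat could multiply $\Delta_C$ by $B$. We instead let a provider accept many clients in one phase and close at a random moment.

Let $\lambda=\Theta(\log n)$ be a sufficiently large integer, and let $r(p)$ be the number of free seats of $p$ at the start of the phase. Each eligible client $v$ draws a fresh uniform $y_v\in[0,1]$, and is \emph{marked} if $y_v\le\lambda/r(a(v))$. We change one rule of Section~\ref{ssec:alg}: a provider closes only when it accepts a marked client or gives away its last seat. If it has seats left, it is open again in the next phase.

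\begin{theorem}\label{thm:cap}
Suppose that the providers have common preferences with $S$ classes and integer capacities of at most $B$, and that each client needs one seat. For every choice of the random bits, the modified mechanism is stable and incentive-compatible for the clients. It has a CONGEST implementation on $G$ that, with high probability, takes
$O(S\min\{\Delta_C,\alpha\log n\}\log\Delta\log^2n\log B)$ rounds.
\end{theorem}

\begin{proof}
A provider that fills up closes, so a served client still gets its claim. The scan uses the mark of a client only if that client is served, and the mark is then determined by the random bits and the matches made so far. Hence the proof of Lemma~\ref{lem:correct} applies unchanged.

\emph{Number of phases.} Reveal each mark at the moment its client is served. A client that $p$ accepts while it has $j$ free seats is marked with conditional probability at most $\lambda/r(p)\le\lambda/j$. Let $X$ be the total number of marked clients that $p$ accepts, and let $h=\lambda(1+\ln B)$. Then
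\[
\mathbb E[2^X]\le\prod_{j=1}^B(1+\lambda/j)\le e^h,
\qquad\text{so}\qquad
\Pr[X\ge3h]\le(e/8)^h\le e^{-\lambda}.
\]
Thus, with high probability, each provider closes at most $\beta=\lceil3h\rceil+1$ times. In the proof of Lemma~\ref{lem:phases}, each edge is now charged at most $\beta$ times. The bound on the number of phases grows by the factor $\beta=O(\log n\log B)$.

\emph{Implementation.} Clients send their marks with their claims. For an undecided neighbour $v$, provider $p$ considers the clients before $v$ that claim $p$. It sends \emph{closed} if those declared served include a marked client or number $r(p)$. It sends \emph{open} if those not declared postponed are all unmarked and number fewer than $r(p)$. Otherwise it sends \emph{wait}. The first two answers always agree with the scan, and one of them applies once all these clients are decided. So the phase is computed correctly within $n$ iterations.

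\emph{Length of a phase.} For $0\le k\le n$, let $L(p,k)$ list, in order, the clients that claim $p$ and have not been declared postponed after $k$ iterations. Let $\mathcal E$ be the event that every list $L(p,k)$ of length at least $r(p)$ has a marked client among its first $r(p)$ entries. This condition is automatic if $r(p)\le\lambda$. Otherwise, fix the order and reveal the marks along it. Whether a client belongs to $L(p,k)$ depends only on the marks of earlier clients. Hence the condition fails for a given pair $(p,k)$ with probability at most $(1-\lambda/r(p))^{r(p)}\le e^{-\lambda}$, and $\mathcal E$ holds with high probability.

On $\mathcal E$, the two tests involving $r(p)$ are redundant. For \emph{open}, an unmarked prefix of $L(p,k)$ has fewer than $r(p)$ entries. For \emph{closed}, if $r(p)$ clients that claim $p$ have been declared served, then they form the whole list $L(p,n)$, so one of them is marked. The execution therefore coincides with the parallel greedy process on the subgraph of $D$ formed by the arcs that leave marked clients. This subgraph is independent of the order, so Lemma~\ref{lem:depth} bounds the length of the phase by $O(\log\Delta\log n)$ with high probability. A union bound over the phases completes the proof.
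\end{proof}

\section{Fair tie-breaking}\label{sec:fair}

Postponement favours clients whose providers are rarely taken. If all clients of a class should have the same chance of choosing early, one can instead compute $M_\prec$ for an order $\prec$ that is uniformly random within each class. In this section providers have one seat, and the nodes know $S$, $\Delta_C$ and $\Delta_P$.

\subsection{A uniformly random order}

\begin{theorem}\label{thm:fair}
Suppose that the providers have common preferences with $S$ classes and one seat each, and let $0<\delta<1$. There is a randomised CONGEST mechanism on $G$ that always outputs a matching, is incentive-compatible for the clients, and takes $O(S\Delta_P\log\Delta_C+\log(n/\delta))$ rounds. With probability at least $1-\delta$ its output is the stable matching $M_\prec$, where $\prec$ is a uniformly random tie-breaking order.
\end{theorem}

Fix an order $\prec$ and an integer $T\ge1$. Each client $v$ keeps a \emph{menu}, initially $A_0(v)=N(v)$. In iteration $j=0,\dots,T$:
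\begin{enumerate}[noitemsep,label=\arabic*)]
\item Client $v$ proposes to its favourite provider $a_j(v)$ in $A_j(v)$. If the menu is empty, then $a_j(v)=\bot$.
\item A provider that receives proposals tells all neighbours that come after its earliest proposer to delete it from their menus. This gives $A_{j+1}$.
\end{enumerate}
Simply stopping deferred acceptance early is not truthful~\cite{HR24}, so we use a stopping rule in the spirit of postponement. Client $v$ gets $a_T(v)$ if its \emph{whole menu} survived the last iteration, that is, if $A_{T+1}(v)=A_T(v)$. Otherwise it is unmatched.

For the analysis, define the \emph{trail} of a client $v_0$ as the following sequence $v_0,v_1,\dots$. The client $v_{j+1}$ is the first client after $v_j$ with $a_j(v_{j+1})=a_j(v_j)\ne\bot$. The trail ends when there is no such client.

\begin{lemma}\label{lem:trunc}
For every $\prec$ and $T$, this algorithm outputs a matching and is incentive-compatible. If every trail has at most $T$ clients, its output is $M_\prec$.
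\end{lemma}

\begin{proof}
If $u\prec v$ and $a_T(u)=a_T(v)\neq\bot$, then the menu of $v$ changes in the last iteration. So the output is a matching. By induction on $j$, the menu $A_j(v)$ depends only on the order and reports of the clients before $v$. Thus $v$ is either unmatched whatever it reports, or gets its reported favourite from a set that it cannot influence.

Suppose that $a_j(v)\ne a_{j-1}(v)$, and let $p=a_{j-1}(v)$. Some client before $v$ proposed to $p$ in iteration $j-1$. Let $u$ be the last such client. If $j\ge2$, then $a_{j-2}(u)\ne p$, because $p$ was still in $A_{j-1}(v)$. So $u$ changed its proposal in iteration $j-1$. Repeating this step gives a trail with $v_j=v$. Hence, if every trail has at most $T$ clients, then $a_T=a_{T-1}$ and no menu changes in the last iteration.

The earliest client that ever proposes to a provider $p$ never deletes $p$, so it still proposes to $p$ in iteration $T$. It follows that
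$A_T(v)=A_{T+1}(v)=N(v)\setminus\{a_T(u):u\prec v\}$ for every $v$. Each client therefore gets its favourite among the providers left by the earlier clients, which defines $M_\prec$.
\end{proof}

\begin{lemma}\label{lem:trail}
For a uniformly random tie-breaking order, the probability that some trail has at least $m$ clients is at most
\[
n\,e^{2S\Delta_P\ln\Delta_C}\,2^{1-m/2}+n\,(4eS\Delta_P/m)^m .
\]
\end{lemma}

\begin{proof}
Give each client an independent exponential clock $\tau_v$ of rate $1$, and order each class by these clocks. Let $\theta=2\ln\Delta_C$. Call $v$ \emph{early} if $\tau_v\le\theta$, and \emph{late} otherwise. A client is late with probability $\Delta_C^{-2}$. Among the first $m$ clients of a trail, at least $m/2$ are early or at least $m/2$ are late.

For the first case, fix $v_0$ and let the clocks run, one class after another. All proposals of a client are determined by the order up to that client. So when a clock rings, we know whether its client joins the trail of $v_0$. Once $v_j$ has joined, the next member must be one of the at most $\Delta_P$ neighbours of the known provider $a_j(v_j)$. Members after $v_0$ therefore join at rate at most $\Delta_P$. The early ones join during $S$ time intervals of length $\theta$, so their number $X$ is stochastically dominated by a Poisson variable of mean $S\theta\Delta_P$. Hence $\mathbb E[2^X]\le e^{S\theta\Delta_P}$. Markov's inequality for the event $X\ge m/2-1$ and a union bound over $v_0$ give the first term.

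For the second case, there are at most $n\Delta^m$ sequences of $m$ distinct clients in which consecutive clients share a provider. Fix one, and fix a set $L$ of at least $m/2$ of its members, for which there are at most $2^m$ choices. The late members are exactly $L$ with probability at most $\Delta_C^{-m}$. Given this, split the sequence by class and lateness into $2S$ groups of sizes $g_1,\dots,g_{2S}$. The clocks are independent, and identically distributed within each group. So the sequence is increasing with probability at most $\prod_i1/g_i!\le(2S)^m/m!$. In total we get at most $n(4S\Delta_P)^m/m!$, which is at most the second term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fair}]
Let $\prec$ order each class by independent uniform numbers in $[0,1]$. Each client sends its neighbours its score, its identifier and the first $\lceil\log_2(2n^2/\delta)\rceil$ bits of its number. These values define a tie-breaking order that is independent of the reports and equals $\prec$ with probability at least $1-\delta/2$. Run the algorithm above with this order. For a suitable $T=O(S\Delta_P\log\Delta_C+\log(n/\delta))$, the bound of Lemma~\ref{lem:trail} with $m=T+1$ is at most $\delta/2$. Each iteration takes two rounds, and Lemma~\ref{lem:trunc} gives the remaining claims.
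\end{proof}

\subsection{Limits of precomputed tie-breaking}

An algorithm uses \emph{precomputed tie-breaking} if it is meant to output $M_\prec$ for an order $\prec$ that does not depend on the reports. The order may be any function of the graph, the scores, the identifiers and the random bits. The algorithm \emph{fails} if it outputs anything else. This class contains the one-to-one mechanisms of~\cite{HR24} and the mechanism of Theorem~\ref{thm:fair}. It does not contain the mechanism of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lb}
Let $d$ be sufficiently large and let $n\ge d^{24}$. Consider a LOCAL algorithm with precomputed tie-breaking that fails with probability less than $1/n$ on every $n$-node instance with $S=1$ and $\Delta_C,\Delta_P\le d$. It needs $\Omega(\min\{d^2,\log n\}/\log d)$ rounds, even if clients that share a provider can communicate directly.
\end{theorem}

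Take $\log n=\Theta(d^2)$. We see that no algorithm in this class runs in $o(\Delta/\log\Delta)+o(\log n/\log\log n)$ rounds. In particular, for inverse polynomial $\delta<1/n$, the additive term of Theorem~\ref{thm:fair} is optimal in this class up to a factor $O(\log\log n)$.

\begin{proof}
Let
\[
k=\Bigl\lfloor\min\Bigl\{\frac{d^2}{1000\ln d},\frac{\ln n}{8\ln d}\Bigr\}\Bigr\rfloor\ge3,
\qquad m=d^{5k},
\qquad x=\Bigl\lceil\frac{400\,m\ln d}{d^2}\Bigr\rceil .
\]

\emph{The graph.} Take $m$ clients and $m$ providers, and include each edge independently with probability $q=d/(2m)$. A provider is \emph{shared} by a set $X$ of clients if it has at least two neighbours in $X$. Fix $X$ with $|X|=x$. Since $xq=O(\log d/d)$, each provider is shared by $X$ independently with probability at least $(xq)^2/4$. The expected number of shared providers is thus at least $25x\ln d$. By a Chernoff bound, the probability that there are at most $2x$ is at most $d^{-3x}$. There are at most $(em/x)^x\le d^{2x}$ sets $X$. So with probability at least $1-d^{-x}$, every set of $x$ clients shares more than $2x$ providers.

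Delete every node of degree at least $d$, and one node from each cycle of length at most $4k$. The expected number of deleted nodes is at most $2me^{-d/6}+d^{4k}\le m/(2d^2)$. With probability at least $1/2$ we therefore delete at most $m/d^2\le x$ nodes. Fix an outcome for which both events hold. The remaining graph has at least $m/2$ clients, degrees below $d$ and girth above $4k$, and every set of $x$ clients shares more than $x$ providers. Give each client an additional private provider, pad to $n$ nodes with isolated providers, and fix identifiers.

\emph{Every order has a long chain.} Fix $\prec$. A \emph{chain} is a walk $v_1,p_1,v_2,\dots,p_{j-1},v_j$ with $v_1\prec\dots\prec v_j$ and $p_i\ne p_{i+1}$ for all $i$. The \emph{level} of $v$ is the largest number of clients on a chain that ends at $v$. If the level exceeds $1$, let $\pi(v)$ be the last provider on one such chain.

Suppose that all levels are below $k$. Since $m/(2k)\ge x$, some level contains a set $X$ of $x$ clients. If $u\prec v$ in $X$ share a provider $p$, then $p=\pi(u)$, as otherwise the chain of $u$ could be extended to $v$. So $X$ shares at most $x$ providers, a contradiction. Hence there is a chain with $k$ clients. It is a non-backtracking walk shorter than half the girth, and thus a shortest path. Even with links between clients, $v_1$ and $v_k$ are at distance at least $k-1$.

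\emph{The reports.} For such a chain, define two profiles. In both, the clients outside the chain rank their private providers first. For $1<i<k$, the list of $v_i$ starts with $p_{i-1},p_i$. The list of $v_k$ starts with $p_{k-1}$ and its private provider. Client $v_1$ ranks its private provider first in one profile, and $p_1$ first in the other. The lists are completed in a fixed way. In $M_\prec$, client $v_k$ gets $p_{k-1}$ under the first profile and its private provider under the second.

With fixed random bits, an algorithm that runs for at most $k-2$ rounds gives $v_k$ the same output under both profiles. All walks with $k$ clients together define at most $2md^{2k}\le d^{8k}\le n$ profiles. For every choice of the random bits, the algorithm fails on one of them. So it fails on some profile with probability at least $1/n$, and $k-1$ rounds are necessary.
\end{proof}

\end{document}
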